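# On the pointwise suboptimality of the least squares estimator of a multiple isotonic regression function on high dimensional grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the least squares estimator of a coordinatewise non-decreasing function $f$ of $d$ covariates, observed with Gaussian errors on an equispaced grid of $n$ points with fixed aspect ratios. We study its error at an interior point near which $f$ is twice continuously differentiable with positive partial derivatives. For every $d\ge5$, we show that the error multiplied by $n^{2/(3d)}$ converges in probability to a constant, which is determined by a total variation problem. For all sufficiently large $d$, we prove that this constant is non-zero if the level surface of $f$ has definite curvature at the point and the numbers of grid points along the axes are proportional to the partial derivatives. An example is $f(u)=\sum_k u_k^2$ at the centre of a cubic grid. The estimator is then polynomially slower than $n^{-1/(d+2)}$, and confidence intervals based on that rate have coverage tending to zero.

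**Keywords:** Bias, Lattice design, Random field, Rate of convergence, Surface tension, Total variation

## 1 Introduction

The isotonic least squares estimator (LSE) is popular because it needs no bandwidth. With one covariate, this costs nothing in the rate. At a point where the derivative is positive, the LSE converges at the optimal rate $n^{-1/3}$, with a Chernoff limit (Brunk (1970)).

With $d\ge2$ covariates, the theory of the LSE mainly concerns global loss. Chatterjee et al. (2018) and Han et al. (2019) showed that its worst case root mean squared error is $n^{-1/(2d)}$ up to logarithms. Han et al. (2019) also showed that for $d\geq 3$ it adapts to constant functions only at the rate $n^{-1/d}$, again up to logarithms. Pointwise theory has been developed for the block estimators of Fokianos et al. (2020) and Deng and Zhang (2020). At a point with positive partial derivatives, Han and Zhang (2020) proved that the max-min block estimator has the rate $n^{-1/(d+2)}$ on a cubic grid, and that this rate is locally minimax. These results leave open whether the LSE attains it. Bagchi and Dhar (2018, Theorem 2.7) assert that it does in every dimension, with a limit of Chernoff type.

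In this article we show that it does not. If $d$ is large enough, the errors are Gaussian and the grid is cubic, then for $f(u)=u_1^2+\dots+u_d^2$ and $u=(\frac12,\dots,\frac12)$,
$$n^{2/(3d)}\{\hat f_n(u)-f(u)\}\xrightarrow{P}b>0 .$$
Note that $2/(3d)<1/(d+2)$ when $d\ge5$. We also show that for $d\ge5$ the error is $O_P(n^{-2/(3d)})$ at every smooth interior point with positive partial derivatives, and we identify its limit at this scale. Hence $n^{-2/(3d)}$ is the exact worst rate over such points in high dimensions.

The proof has two steps. First, we show that fitting the noise acts like a deterministic penalty on the gradient of the fit, given by a concave function $\Phi$. At a corner of $\Phi$ this is a total variation penalty, as in Rudin et al. (1992). Informally, with $m=n^{1/d}$, it flattens a curved level surface over a radius $m^{-1/3}$ and so displaces it by $m^{-2/3}$. This step uses ideas from homogenization (Dal Maso and Modica (1986), Evans (1989)).

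Second, we prove that $\Phi$ has a corner in high dimensions. A level set of the LSE is an optimal interface in a random field. Rigidity of interfaces under weak disorder was proved by Bovier and Külske (1994) and Bassan et al. (2023). We borrow from the latter the idea of shifting the disorder, which adapts the method of Ding and Zhuang (2024), and we use the coarse graining of Chalker (1983) and Fisher et al. (1984). In those models a deterministic surface energy dominates the disorder. Here there is no such energy, and all the stiffness has to come from the noise itself. For the related flatness of constrained surfaces without disorder, see Galvin and Kahn (2004) and Peled (2017).

Section 2 introduces $\Phi$ and establishes the limit theorem. Section 3 gives the consequences for inference, and Section 4 discusses what remains open. The technical proofs are in the Appendix.

## 2 The Least Squares Estimator and Its Asymptotic Properties

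A function is called isotonic if it is non-decreasing in each coordinate. Fix $c_1,\dots,c_d>0$ with product one. Let $n_k=\lfloor c_km\rfloor$ and $n=n_1\cdots n_d$, so that $n\sim m^d$ as $m\to\infty$. We observe
$$Z_x=f(x_1/n_1,\dots,x_d/n_d)+\xi_x,\qquad x\in\prod_k\{1,\dots,n_k\},\tag{2.1}$$
where the $\xi_x$ are independent standard normal variables. Any other error variance reduces to this case by rescaling $f$. The LSE $\hat f_n$ minimizes the residual sum of squares over isotonic functions. At a general point it is defined by rounding each coordinate up to the grid.

**Assumption A.** The function $f:[0,1]^d\to\mathbb R$ is isotonic and is twice continuously differentiable near $u\in(0,1)^d$. Moreover, $\partial_kf(u)>0$ for all $k$.

The gradient and Hessian in grid units are
$$\nu_k=\partial_kf(u)/c_k,\qquad H_{kl}=\partial_k\partial_lf(u)/(c_kc_l).\tag{2.2}$$
We write $\mathbf 1=(1,\dots,1)$ and $e_i$ for the unit vectors. For a function on the lattice, $\nabla_ih(x)=h(x+e_i)-h(x)$. Constants $C$ may change from line to line.

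### 2.1 Geometric Description of the Effect of the Noise

The following quantity measures how much noise an isotonic function with a given average slope can fit.

**Definition 2.1.** Let $\xi$ be an i.i.d. standard normal field on $\mathbb Z^d$, and let $\nu\in(0,\infty)^d$. A *corrector* for $\nu$ is a field $v_x=V(\xi_{x+\cdot})$, with $V$ bounded and measurable, such that $x\mapsto\nu\cdot x+v_x$ is almost surely isotonic. Let $\Phi_a(\nu)$ be the supremum of $E\xi_0v_0$ over correctors with $|V|\le a$. The *surface tension* is $\Phi=\sup_a\Phi_a$.

Convex combinations of correctors show that $\Phi_a$ and $\Phi$ are concave. Also, $\Phi(t\nu)=t\Phi(\nu)$ for $t>0$.

**Lemma 2.2.** *Let $d\ge3$ and $a(\tau)=\lceil\tau^{2/(d+2)}\rceil\log\tau$. Uniformly over $\tau\ge3$ and $\nu$ in a compact subset of $(0,\infty)^d$,*
$$\Phi(\nu)\le\Phi_{a(\tau)}(\nu)+C\tau^{-(d-2)/(d+2)}.$$
*In particular, $\Phi$ is finite and locally Lipschitz.*

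The proof is in Section A.1. Our first main result, proved in Section A.2, says that $\Phi$ has a corner.

**Theorem 2.3.** *There is $d_0\ge5$ such that, for $d\ge d_0$ and $\delta=2^{-i}$ with $i\ge2$,*
$$\Phi(\mathbf 1+\delta e_1)+\Phi(\mathbf 1-\delta e_1)\le2\Phi(\mathbf 1)-2d^{-28}\delta .$$
*Hence $\Phi$ is not differentiable at any positive multiple of $\mathbf 1$.*

### 2.2 Asymptotic Properties of the Estimator

Put $\gamma(p)=\lim_{t\downarrow0}\{\Phi(\nu)-\Phi(\nu+tp)\}/t$. This function is convex and positively homogeneous. It is linear exactly when $\Phi$ is differentiable at $\nu$. For a Lipschitz function $q$ with period $2T$ in each coordinate, consider
$$\int_{[-T,T]^d}\Big\{\tfrac12(w-q)^2+\gamma(\nabla w)\Big\}\,dX\tag{2.3}$$
over Lipschitz functions $w$ with the same period.

We first relate (2.3) to a periodic version of the LSE. Let $F:\mathbb Z^d\to\mathbb R$ be a linear function plus a function with period $M$ in each coordinate. Let $\xi$ be i.i.d. standard normal on one period cell and extended periodically, and let $\langle\cdot\rangle$ denote the average over a cell. The *periodic fit* with signal $F$ and noise level $\tau$ minimizes $\langle(F+\tau\xi-\theta)^2\rangle$ over isotonic $\theta$ for which $\theta-F$ is periodic. Set
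$$\ell=m^{1/3},\qquad M=2\lfloor T\ell^2\rfloor,\qquad L=M/(2T).$$

**Proposition 2.4.** *Let $d\ge5$, and let $q$ be $\kappa$-Lipschitz with period $2T$. Let $\theta$ be the periodic fit with signal $\nu\cdot x+\ell q(x/L)$ and noise level $m$. There are deterministic functions $w_m$ with the following properties as $m\to\infty$.*

*(a) Uniformly for $\nu$ in a compact subset of $(0,\infty)^d$, we have $\max_x|\theta_x-\nu\cdot x-\ell w_m(x/L)|\le a(m)=o(\ell)$, except with probability $O(m^{-p})$ for every $p$. Moreover,*
$$\|w_m-q\|_\infty\le C(\kappa^{d+1}T^d)^{1/(d+2)}+o(1),$$
*where $C$ depends only on $d$ and the compact set.*

*(b) For fixed $\nu$, (2.3) has a unique minimizer $w[q]$. It is $C\kappa$-Lipschitz, and $w_m\to w[q]$ uniformly.*

If $\kappa=O(T)$, the first term of the bound in (a) is $o(T^2)$ as $T\to\infty$. We also need a localization result.

**Proposition 2.5.** *Let $d\geq5$ and $T\ge1$. If $q,q'$ have period $2T$, are $CT$-Lipschitz and agree on $[-T/2,T/2]^d$, then $|w[q]-w[q']|\le C'T^{-2/5}$ on $[-T/4,T/4]^d$, with $C'$ independent of $T$.*

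Both propositions are proved in Section A.3. With $\nu$ and $H$ from (2.2), let
$$q_0(X)=\tfrac12X^\top HX,\qquad\zeta_T(X)=\min(1,\,2-2|X|_\infty/T),$$
and let $q_T$ be the periodic extension of $\zeta_Tq_0$ from $[-T,T]^d$. We can now state the limit theorem.

**Theorem 2.6.** *In model (2.1), let $d\ge5$ and let Assumption A hold.*

*(i) There are a neighbourhood of $u$ and a constant $C$ such that, with probability tending to one, $|\hat f_n-f|\le Cn^{-2/(3d)}$ throughout the neighbourhood.*

*(ii) The limit $b=\lim_{T\to\infty}w[q_T](0)$ exists, and*
$$n^{2/(3d)}\{\hat f_n(u)-f(u)\}\xrightarrow{P}b.$$

*(iii) If $\Phi$ is differentiable at $\nu$, then $b=0$. If it is not, and $H$ is positive (negative) definite on $\nu^\perp$, then $b>0$ ($b<0$).*

*Proof.* Let $F(x)=mf(x_1/n_1,\dots,x_d/n_d)$, and let $\hat\theta$ be $m$ times the vector of fitted values. Thus $\hat\theta$ is the isotonic regression of $F+m\xi$.

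*Step 1: consistency.* By the max-min formula (Robertson et al. (1988)), $\hat\theta_x$ is at most the largest average of $F+m\xi$ over the sets $U\cap\{x'\le x+\epsilon m\mathbf 1\}$, where $U$ is an upper set containing $x$. For design points near $u$ and small $\epsilon$, these sets have at least $(\epsilon m)^d$ sites. There are at most $\exp(Cm^{d-1})$ upper sets, because each planar slice is determined by a lattice path. Hence the averages of $\xi$ tend to zero uniformly in probability. The lower bound is symmetric, and $\epsilon$ is arbitrary. So $\hat\theta-F=o_P(m)$ uniformly over design points near $u$.

*Step 2: proof of (i).* Fix a small $\epsilon>0$. For a site $x_0$ whose design point is near $u$, put
$$W(x)=F(x)+|x-x_0|^2/m,\qquad S=\max_{|x-x_0|\le\epsilon m}(\hat\theta_x-W(x)).$$
Suppose $S>0$. By Step 1, with probability tending to one, the maximum is attained at a site $x_*$ with $|x_*-x_0|\le\epsilon m/2$. The ordinary gradient $\nu_*$ of $W$ at $x_*$ lies in a fixed compact subset of $(0,\infty)^d$. The Hessian of $W$ has norm at most $2B/m$ for a constant $B$.

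Write $X=(x-x_*)/L$. Let $\theta^+$ be the periodic fit that uses the observed errors in the open cell $|X|_\infty<T$, with signal given on the cell by
$$F^+(x)=W(x_*)+\nu_*\cdot(x-x_*)+3B\ell|X|^2\ \ge\ W(x)+2B\ell|X|^2 .$$
By Proposition 2.4(a), we can fix $T$ so large that $|\theta^+-F^+|\le BT^2\ell/2$ with probability tending to one, simultaneously for all pairs $(x_0,x_*)$. On the boundary of the cell we then have
$$\hat\theta\le\theta^++S-BT^2\ell .$$
If $S\ge BT^2\ell$, the data fitted by the right side dominate $F+m\xi$. The comparison principle (Lemma A.1) then extends the inequality to the whole cell. At $x_*$ it gives $S\le S-BT^2\ell/2$, which is impossible. Hence $S<BT^2\ell$. The lower bound is symmetric. This gives $|\hat\theta-F|\le C_1\ell$ near $u$, for a constant $C_1$, and proves (i).

*Step 3: proof of (ii).* Let $x_0$ be the site corresponding to $u$, and let $X=(x-x_0)/L$. Define $\hat w_m$ by
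$$\hat\theta_x=F(x_0)+\nu\cdot(x-x_0)+\ell\hat w_m(X).$$
By Taylor's formula, $F$ has the same form on the cell, with $q_0+o(1)$ in place of $\hat w_m$.

Choose $B\ge1$ with $2|q_0|\le BT^2$ on $[-T,T]^d$, and put $q_T^\pm=q_T\pm BT^2(1-\zeta_T)$. Then $q_T^-\le q_0\le q_T^+$ on the cell. For large $T$, Proposition 2.4 shows that $w[q_T^+]\ge q_0+C_1+1$ and $w[q_T^-]\le q_0-C_1-1$ on its boundary. Compare $\hat\theta$ with the two periodic fits, using Step 2 on the boundary. This yields
$$w[q_T^-]-o_P(1)\le\hat w_m\le w[q_T^+]+o_P(1)$$
uniformly on the cell. By Proposition 2.5,
$$\max_{|X|_\infty\le T/4}|\hat w_m-w[q_T]|\le CT^{-2/5}+o_P(1).$$
Since $\hat w_m(0)$ does not depend on $T$, the numbers $w[q_T](0)$ are Cauchy, and (ii) follows. We also obtain $|w[q_T]-q_0|\le C_1+1$ on $[-T/4,T/4]^d$ for large $T$.

*Step 4: proof of (iii).* Adding a linear function to $\gamma$ does not change (2.3), by periodicity. So if $\gamma$ is linear, then $w[q]=q$ and $b=0$.

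Otherwise $\gamma$ has two distinct subgradients $z\pm e$ at zero. By the homogeneity of $\Phi$, $\gamma(p+s\nu)=\gamma(p)-s\Phi(\nu)$. Thus $e\perp\nu$, and after subtracting $z\cdot p$ we have
$$\gamma(p+s\nu)=\gamma(p)\ge|e\cdot p|\qquad\text{for all }p,s .$$
Let $H$ be positive definite on $\nu^\perp$. Choose $R_0$ so that $q_0\ge C_1+2$ whenever $|\nu\cdot X|\le1$ and $|X|=R_0$. For large $T$, the function $w=w[q_T]$ is at least $1$ on that set. If $w(0)<t<1$ and $0<\epsilon<1$, then
$$\varphi=(\epsilon-|\nu\cdot X|)_+\,(t-w)_+\,1\{|X|\le R_0\}$$
is Lipschitz and not identically zero. For small $s>0$ we have $\gamma(\nabla w+s\nabla\varphi)\le\gamma(\nabla w)-s|e\cdot\nabla\varphi|$. Minimality of $w$ therefore gives
$$\int(w-q_0)\varphi\ \ge\ \int|e\cdot\nabla\varphi|\ \ge\ \frac{|e|}{R_0}\int\varphi .$$
On the support of $\varphi$ we have $w-q_0\le t+C\epsilon$. Letting $\epsilon\to0$ gives $t\ge|e|/R_0$. Hence $b\ge\min(1,|e|/R_0)>0$. The negative definite case is symmetric. □

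Theorems 2.3 and 2.6 together give the result announced in the Introduction.

**Corollary 2.7.** *In model (2.1), let $d\ge d_0$ and let Assumption A hold. Suppose that $\nabla f(u)$ is proportional to $(c_1,\dots,c_d)$, and that the Hessian of $f$ at $u$ is positive or negative definite on $\nabla f(u)^\perp$. Then $n^{2/(3d)}\{\hat f_n(u)-f(u)\}$ converges in probability to a non-zero constant of the same sign. In particular, $n^{1/(d+2)}|\hat f_n(u)-f(u)|\xrightarrow{P}\infty$.*

**Remark 2.8.** For a given grid the affected points are exceptional, since a concave function is differentiable almost everywhere. However, a small $C^2$ perturbation of $f$ does not remove them, because they are non-degenerate local extrema of $f$ on hyperplanes $\sum_kc_ku_k=\text{const}$. Also, for $d\ge d_0$, every point satisfying Assumption A at which the level surface has definite curvature is affected on some grid, namely the one with $c_k\propto\partial_kf(u)$.

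## 3 Applications: Tests and Confidence Intervals

Bagchi and Dhar (2018) test $H_0:f(u)=c$ by rejecting for large values of $T_n=n^{1/(d+2)}\{\hat f_n(u)-c\}$, and they construct intervals on the same scale.

**Corollary 3.1.** *Assume the conditions of Corollary 2.7, in the positive definite case. If $H_0$ is true, then $P(T_n>t_n)\to1$ for any critical values $t_n=O_P(1)$, which may depend on the data. Any interval whose endpoints are within $o_P(n^{-2/(3d)})$ of $\hat f_n(u)$ covers $f(u)$ with probability tending to zero.*

*Proof.* Both claims follow from $\hat f_n(u)-f(u)=(b+o_P(1))n^{-2/(3d)}$ with $b>0$. □

Thus Theorems 2.7 and 3.1 of that paper fail in high dimensions, already for the $d$-variate version of its Example 1. One source of the discrepancy is that its minorant construction needs the class of functions with isotonic mixed derivative to be closed under maxima. The function $\max(u_1,u_2)$ shows that it is not. The intervals of Deng et al. (2021) are based on block estimators and are not affected.

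## 4 Concluding Remarks

For Gaussian errors on a grid, we have determined the first order behaviour of the LSE at the scale $n^{-2/(3d)}$ when $d\ge5$, and shown that this scale is attained when $d$ is large. The limit is a constant, and the law of the fluctuations around it remains open. Where $b=0$, our theorem gives only an upper bound on the rate. The proof gives no useful value of $d_0$. It would be interesting to know whether $d_0=5$ is possible, and whether $\Phi$ has corners in other rational directions.

## A Appendix: Technical Details

We repeatedly use Gaussian concentration: a $K$-Lipschitz function of independent standard normal variables exceeds its mean by $Kt$ with probability at most $e^{-t^2/2}$.

### A.1 Properties of periodic fits

Say that $\theta$ *fits* $Y$ on a finite set $S$ if it minimizes $\sum_S(Y-\theta)^2$ among functions that agree with it off $S$ and are non-decreasing along all edges touching $S$.

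**Lemma A.1.** *Let $\theta,\theta'$ fit $Y\le Y'$ on $S$, and suppose $\theta\le\theta'$ at the outside neighbours of $S$. Then $\theta\le\theta'$ on $S$. Likewise, periodic fits of ordered data with the same linear part are ordered.*

*Proof.* The functions $\theta\wedge\theta'$ and $\theta\vee\theta'$ are competitors for $\theta$ and $\theta'$. This replacement changes the total of the two sums of squares by $2\sum(\theta-\theta')_+(Y-Y')\le0$. Uniqueness of the minimizers gives the claim. □

For a deterministic $h$ with $M$-periodic increments, let $\Psi_a(h)$ be the supremum of $\langle E\xi v\rangle$ over periodic fields $v$, depending on the noise, such that $|v|\le a$ and $h+v$ is isotonic.

**Lemma A.2.** *Let $\theta$ be a periodic fit with $|\nabla_iF|\le B$, $\tau\ge3$ and $k=\lceil\tau^{2/(d+2)}\rceil\le M$. Put $\bar\theta=E\theta$. Then $\langle\bar\theta-F\rangle=0$ and $\min\nabla_iF\le\nabla_i\bar\theta\le\max\nabla_iF$. Moreover,*
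$$P\{|\theta_x-\bar\theta_x|>(dB+t)k\}\le2e^{-t^2/2},\qquad\langle E\xi\theta\rangle\le\Psi_{a(\tau)}(\bar\theta)+C/\tau,$$
*where $C$ depends only on $B$ and $d$.*

*Proof.* The first claim holds because constants can be added to a competitor. The field $\theta(\cdot+e_i)$ has the law of the fit with signal $F(\cdot+e_i)$, so Lemma A.1 gives the second claim.

By isotonicity, $\theta_x$ is at most the average of $\theta$ over $x+\{0,\dots,k-1\}^d$. This average has mean at most $\bar\theta_x+dBk$. Projection onto a convex set is a contraction, so the average has Lipschitz constant at most $\tau k^{-d/2}\le k$ in $\xi$. This proves the upper tail bound, and the lower one is symmetric.

Finally, truncate $\theta-\bar\theta$ at $\pm a(\tau)$ to get $v$. Then $\bar\theta+v$ is the pointwise median of three isotonic functions, and hence is isotonic. By the tail bound, the truncation changes $E\xi_x\theta_x$ by at most $C/\tau$. □

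Let $\chi$ be the uniform distribution on a centred lattice cube of odd side $\rho\le M$, and put $h^\rho=\chi*h$. Note that $\sum_x|\nabla_i\chi(x)|=2/\rho$.

**Lemma A.3.** *Let $h$ be isotonic and $\epsilon=2a/\rho$. Then*
$$\Psi_a(h)\le\langle\Phi_a(\nabla h^\rho+\epsilon\mathbf 1)\rangle,\qquad\Psi_a(h^\rho)\ge\langle\Phi_a(\nabla h-\epsilon\mathbf 1)\rangle,$$
*where the second inequality requires $\nabla_ih>\epsilon$ for all $i$.*

*Proof.* Let $v$ be admissible for $\Psi_a(h)$, and fix a site $c$. Regard $v$ as a function of an i.i.d. field on $\mathbb Z^d$, through a period cell containing the support of $\chi(\cdot-c)$. Put
$$v'_z=\sum_x\chi(x-c)\,v_x(\xi_{\cdot+z-x}).\tag{A.1}$$
Reindexing the sum gives
$$\nabla_iv'_z=\sum_x\{\chi(x-c)\nabla_iv_x+\nabla_i\chi(x-c)v_{x+e_i}\}(\xi_{\cdot+z-x})\ge-\nabla_ih^\rho(c)-\epsilon .$$
So $v'$ is a corrector for $\nabla h^\rho(c)+\epsilon\mathbf 1$, bounded by $a$, and $E\xi_0v'_0=\sum_x\chi(x-c)E\xi_xv_x$. Averaging over $c$ proves the first inequality.

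For the second, choose for each $c$ a corrector $v^c$ for $\nabla h(c)-\epsilon\mathbf 1$, bounded by $a$. Evaluate it on an i.i.d. field that agrees with $\xi$ on the support of $\chi(\cdot-c)$, and make all choices periodic in $c$. By the same product rule, $v=\sum_c\chi(\cdot-c)v^c$ satisfies $\nabla_iv\ge-\nabla_ih^\rho$. Hence $E(v\mid\xi)$ is admissible for $\Psi_a(h^\rho)$. Optimizing the $v^c$ completes the proof. □

*Proof of Lemma 2.2.* Write the periodic fit with signal $\nu\cdot x$ as $\nu\cdot x+v^\tau$, and put $e(\tau)=\langle E\xi v^\tau\rangle$. By Lemma A.2, $Ev^\tau=0$ and $E(v^\tau)^2\le C\tau^{4/(d+2)}$ for large $M$.

The field $v^\tau$ maximizes $\langle\xi v-v^2/(2\tau)\rangle$. So every competitor satisfies
$$\langle E\xi v\rangle\le e(\tau)+\langle Ev^2\rangle/(2\tau).$$
Apply this with $v=v^{2\tau}$, iterate $j$ times, and finish with an arbitrary competitor bounded by $a'$. For large $M$ we obtain
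$$\Psi_{a'}(\nu\cdot x)\le e(\tau)+C\tau^{-(d-2)/(d+2)}+a'^2/(2^j\tau).$$
Bound $e(\tau)$ by Lemma A.2, and apply Lemma A.3 to both sides. Let $M$, $\rho$, $j$ and $a'$ tend to infinity in this order. The claim follows, since the finite concave functions $\Phi_a$ are continuous. □

### A.2 Proof of Theorem 2.3

A tilted level set must climb from one lattice layer to the next. We remove its steps and show that this gains energy proportional to their area. Removing them requires shifting the noise, and we show that the shift costs much less than the gain.

In this section, $C$, $r$, $s$ and $R$ are absolute constants, and $d$ is large. After $d$ and $\delta=\pm2^{-i}$, $i\ge2$, are fixed, $M\to\infty$ through powers of two. Terms such as $O(M)$ may depend on $d$ and $\delta$.

Put $D=d-1$. Write a site as $x=(y,k)$, with *column* $y=(x_1,\dots,x_D)$ and *level* $k=x_1+\dots+x_d$. Its upper neighbours are $(y,k+1)$ and $(y+e_i,k+1)$, $i\le D$. We write $x\to x'$ if $x'$ is an upper neighbour of $x$. The distance between sites is $\max(|y-y'|_1,|k-k'|)$, and that between columns is $|y-y'|_1$. For large $d$, a ball of fixed radius $t$ contains at most $d^{t+1}$ sites.

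#### A flow that absorbs most of the noise

Given edge weights $\lambda$, put
$$\eta_x=\xi_x-\sum_{x\to x'}\lambda_{xx'}+\sum_{x'\to x}\lambda_{x'x}.$$
Call $x=(y,k)$ *good* if the following three conditions hold, and *bad* otherwise.

- **(G1)** $|\xi_x|\le\log d$ and $|\eta_x|\le d^{-30}$. Also, $\lambda_{xx'}\ge1/d$ whenever $x\to x'$, $\xi_x\ge1$ and $\xi_{x'}\le-1$.
- **(G2)** At least $d/10$ lower neighbours have $\xi\ge1$, and at least $d/10$ upper neighbours have $\xi\le-1$.
- **(G3)** If $|y'-y|_1\le6$, then $x$ is joined to $(y',k+1)$ by a path of length at most $17$ within levels $k$ and $k+1$. The inner sites of the path have $\xi\ge1$ on level $k$ and $\xi\le-1$ on level $k+1$.

**Lemma A.4.** *There are stationary weights $\lambda_{xx'}\in[0,1]$, vanishing unless $\xi_x>0>\xi_{x'}$, such that $P(x\text{ is bad})=O(d^{-p})$ as $d\to\infty$, for every $p$. The weights at $x$ and the goodness of $x$ depend only on the noise within distance $r$ of $x$.*

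*Proof.* We use the original coordinates. Let $\mu=E\xi_0^+$, $U=\xi^+/\mu$, $V=\xi^-/\mu$ and $A^\pm v(x)=d^{-1}\sum_iv(x\pm e_i)$. Consider stationary fields $v$ for which $v_0$ is a polynomial of bounded degree in the $U_x,V_x$ with $|x|_1\le t$, for a fixed $t$. With constants independent of $d$, they satisfy
$$\|v_0\|_p\le C_p\|v_0\|_2,\qquad\|A^\pm v_0-Ev_0\|_2\le Cd^{-1/2}\|v_0\|_2 .\tag{A.2}$$
The first bound is hypercontractivity for polynomials of bounded degree in independent copies of a fixed finite family of variables with all moments (Mossel et al. (2010), Section 3).

For the second, expand $v_0-Ev_0$ in Hermite polynomials and group the multi-indices into translation orbits. On each orbit, the coefficients form a function on $\mathbb Z^d$ supported in an $\ell^1$ ball of radius $t$, and $A^\pm$ acts by convolution. A point at distance at most $t+1$ from the centre has at most $t+1$ neighbours closer to the centre. Splitting the edges into outward and inward ones, Schur's test bounds the norm of the convolution by $2\sqrt{(t+1)/d}$.

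Now put
$$\tilde\lambda_{xx'}=\mu d^{-1}U_xV_{x'}(1+\alpha_x+\beta_{x'}).$$
The outflow at a site is $\xi^+(1+\epsilon^+)$ and the inflow is $\xi^-(1+\epsilon^-)$, where
$$\epsilon^+=(1+\alpha)A^+V+A^+(V\beta)-1,\qquad\epsilon^-=(1+\beta)A^-U+A^-(U\alpha)-1 .$$
By stationarity, $EU\epsilon^+=EV\epsilon^-$. We correct the two errors alternately, in a polynomial version of the iteration of Sinkhorn (1964). All orders below hold in every $L^p$, by (A.2) and Hölder's inequality.

For $\alpha=\beta=0$, both errors are $O(d^{-1/2})$. Suppose both are $O(\kappa)$. Subtracting $\epsilon^+$ from $\alpha$ gives the errors
$$\epsilon_1^+=\epsilon^+(1-A^+V)=O(\kappa d^{-1/2}),\qquad\epsilon_1^-=O(\kappa).$$
Subtracting $\epsilon_1^-$ from $\beta$ then gives $\epsilon_1^+-A^+(V\epsilon_1^-)$ and $\epsilon_1^-(1-A^-U)$. Both are $O(\kappa d^{-1/2})$, because $EV\epsilon_1^-=EU\epsilon_1^+$. After a fixed number of rounds, $\epsilon^\pm=O(d^{-31})$ and $\alpha,\beta=O(d^{-1/2})$. Truncate $\tilde\lambda$ to $[0,1]$ to obtain $\lambda$. Markov's inequality and a union bound over neighbours give the required estimate for (G1).

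Condition (G2) fails with exponentially small probability, since $P(\xi_0\ge1)>0.15$. For (G3), take a path of length at most $13$ from $x$ to the target $x'$ within the two levels. There are at least $d/3$ disjoint pairs $(i,i')$ of coordinates that it does not use. For each pair, translate the path by $e_i-e_{i'}$, and join it to $x$ through $x+e_i$ and to $x'$ through $x'-e_{i'}$. These paths have disjoint inner sites, and each is suitable with probability bounded below. So (G3) also fails with exponentially small probability. □

#### Surfaces

A *surface* is a function $\phi:\mathbb Z^D\to\mathbb Z$ with $\nabla_i\phi\le1$ for all $i$. Equivalently, $I_\phi=\{(y,k):k\le\phi(y)\}$ is a lower set. We also write $I_\phi$ for its indicator. Let $\Lambda=\{0,\dots,M-1\}^D$. For any integer valued $\phi$, put
$$\mathcal H(\phi)=\sum_{x\in\Lambda\times\mathbb Z}\xi_x\{I_\phi(x)-I_0(x)\}.$$
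Let $G$ be the minimum of $\mathcal H$ over surfaces vanishing off $\Lambda$. Call a surface *tilted* if $\phi(0)=0$ and $\phi(y)-\delta y_1$ is $M$-periodic. Let $G_\delta$ be the minimum over tilted surfaces. In both classes $|\phi|\le2dM$ on $\Lambda$. So both minima are $O(M^{d/2})$-Lipschitz in the noise, and they lie within $o_P(M^D)$ of their means.

**Lemma A.5.** *We have $EG\ge-(M+1)^D\Phi(\mathbf 1)$ and $\limsup_M M^{-D}EG_\delta\le-\Phi(\mathbf 1-\delta e_1)$.*

*Proof.* Let $\phi$ attain $G$, and put $v=I_0-I_\phi$. In each direction, $\nabla_iv\geq-1$, and $\nabla_iv$ is negative on at most $(M+1)^D$ edges. As in (A.1), $(M+1)^{-D}\sum_xv_x(\xi_{\cdot+z-x})$ is a corrector for $\mathbf 1$. This gives the first claim.

Next let $v$ be a corrector for $\mathbf 1-\delta e_1$, and let $\phi_t$ be the surface of the lower set $\{k-\delta y_1+v_{(y,k)}\le t\}$. By stationarity and Fubini's theorem,
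$$\int_0^1E\mathcal H(\phi_t)\,dt=-M^DE\xi_0v_0 .$$
On $[0,M]^D$, take the median of $\phi_t$ and the two surfaces $\lfloor\delta y_1\pm\frac12\operatorname{dist}(y,\partial[0,M]^D)\rfloor$. It extends to a tilted surface. Its lower set differs from that of $\phi_t$ only within a deterministic set of $O(M^{D-1})$ sites, because $v$ is bounded. This gives the second claim. □

#### The contour

Extend the noise from $\Lambda\times\mathbb Z$ periodically under the shifts $(Me_1,\delta M)$ and $(Me_i,0)$, $i\ge2$. We work modulo these shifts, with $\lambda$ built from the periodic noise. Let $\phi$ attain $G_\delta$, and write $I=I_\phi$. No local change of $I$ that avoids the column $0$ and leaves a lower set can decrease $\mathcal H$.

Halving the coordinates of $\Lambda$ cyclically gives nested partitions into *boxes*. A box of rank $t$ has $2^t$ columns and sides at most $\rho_t=2^{1+t/D}$. We use ranks $D\le t\le t^*=D\log_2M$. Boxes of rank $D$ are translates of $\{0,1\}^D$ and are called *cubes*.

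Let $j(y)=\max_{|y'-y|_1\le2}\phi(y')$, and let $J(y)$ be the median of $j$ on the cube containing $y$. All medians are lower medians. Say that $k$ is *between* two integers $i,i'$ if $\min(i,i')\le k<\max(i,i')$. Define the following sets of sites $(y,k)$.

- $\mathcal E_1$: either $\phi(y)<k<j(y)$, or $k$ is between $j(y)$ and $j(y')$ for a neighbour $y'$ of $y$.
- $\mathcal E_2$: $k$ is between $j(y)$ and $J(y)$.
- $\mathcal E_3$: $k$ is between $J(y)$ and the value of $J$ on a cube sharing a face with the cube of $y$.
- $\mathcal E_4$: $k=J(y)$, and $y$ lies in a cube touching the boundary of $\Lambda$ or in a steep box. A box $Q$ is *steep* if at least $|Q|$ sites of $\mathcal E_1$ lie over it.

Let $\mathcal E$ be their union. Call a column *marked* if it contains a site of $\mathcal E$. In a marked column, the intervals $[k,k+1]$ with $(y,k)\in\mathcal E$ form one interval, which contains $j(y)$, $J(y)$ and $\min(\phi(y)+1,j(y))$. At an unmarked column, $j=J$, both functions take the same value at all neighbours, and $\phi\in\{J-1,J\}$.

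Call a site *$t$-clear* if all sites within distance $t$ are good and none lies in the column $0$. Put $s=2r+33$.

**Lemma A.6.** *(a) If $x\in\mathcal E_1$ is $20$-clear, then an edge from $I$ to $I^c$ with $\lambda\ge1/d$ starts within distance $20$ of $x$.*

*(b) There is an absolute constant $R\ge20$ such that every $R$-clear site of $\mathcal E$ has at least $d^s$ sites of $\mathcal E$ within distance $R$.*

*Proof.* (a) Let $x=(y,k)$. We first find columns $y^\pm$ within distance $3$ of $y$ such that $\phi(y^-)<k<\phi(y^+)$. The definition of $\mathcal E_1$ supplies $y^+$. It also gives either $\phi(y)<k$, in which case $y^-=y$, or $j(y')\le k$ for some $y'$ within distance $1$ of $y$. In the latter case, (G2) gives a lower neighbour $(y^-,k)$ of $(y',k+1)$ with $\xi\ge1$. All its upper neighbours are outside $I$, so by optimality it is outside $I$ too.

Now use the path in (G3) from $(y^-,k)\notin I$ to $(y^+,k+1)\in I$. Since $I$ is a lower set, the second site of the path is outside $I$ and the penultimate site is in $I$. Hence an edge between inner sites goes from $I$ to $I^c$. By (G1), its weight is at least $1/d$.

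(b) If $x\in\mathcal E_3\cup\mathcal E_4$, all sites of the same cube and level are in $\mathcal E$, and at least $\binom D{s+1}\ge d^s$ of them are within distance $s+1$. For $x\in\mathcal E_2$, these nearby sites are in $\mathcal E_2$ unless there is a site of $\mathcal E_1$ within distance $s+1$. It therefore suffices to treat $x=(y,k)\in\mathcal E_1$.

We claim that $I$ has at least $d^{s+1}$ sites above level $k$ within a bounded distance of $o=(y^+,k+1)$. This is clear if $I$ contains a site at level $k+s+3$ within a bounded distance, since that site has at least $\binom d{s+2}$ predecessors at level $k+1$.

Otherwise start from $X_0=\{o\}$. Suppose $X_i\subset I$ lies above level $k$ and within graph distance $t$ of $o$. Let $Y\subset I$ be the set of lower neighbours of $X_i$ with $\xi\ge1$. Counting only edges that lead away from $o$, (G2) gives
$$|Y|\ge(d/10-t)|X_i|/(t+1).$$
Let $X_{i+1}$ consist of the sites of $I$ strictly above some site of $Y$ in the partial order. Unless the first case occurs, it lies within graph distance $t+s+3$ of $o$. Removing $Y\cup X_{i+1}$ from $I$ leaves a lower set, so the sum of $\xi$ over this set is at most zero. By (G1), $|X_{i+1}|\log d\ge|Y|$. Hence $|X_{i+1}|\ge d^{1/2}|X_i|$, and $2s+2$ steps prove the claim.

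The symmetric argument applies to $I^c$, starting at $(y^-,k)$. Thus, for an absolute constant $R_1$, each of the sets
$$Z^\pm=\{z:|z|_1\le R_1,\ \pm(\phi(y+z)-k)>0\}$$
has at least $d^{s+1}/C$ elements. Every path of columns from $y+Z^+$ to $y+Z^-$ meets $\mathcal E_1$ at level $k$: either $j$ drops to at most $k$ along it, or $\phi<k<j$ at its end.

Fix a geodesic from $0$ to each $z$. Using translates of these, join $y+z^+$ to $y+z^-$ through $y+z^++z^-$. Any column lies on at most $(R_1+1)(|Z^+|+|Z^-|)$ of these $|Z^+||Z^-|$ paths. So at least $d^{s+1}/C\ge d^s$ sites of $\mathcal E_1$ lie within distance $2R_1$ of $x$. □

Consider the set of columns within distance $R$ of a marked column. Let $\Gamma$ be its connected component containing the boundary cubes. It is connected within $\Lambda$ as well as on the torus. Let $\hat\Gamma$ be the set of sites of $\mathcal E$ over $\Gamma$, and put $N=|\hat\Gamma|$ and $N_i=|\hat\Gamma\cap\mathcal E_i|$.

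The set $\hat\Gamma$ is connected by steps of length at most $2R+1$. Indeed, this is true of its columns, $j$ does not change along unmarked columns, and neighbouring columns with different $j$ have sites of $\mathcal E_1$ at a common level.

The function $J$ is constant on every unit square that meets both $\Gamma$ and its complement. Hence the increments equal to $\nabla J$ on edges within $\Gamma$, and to zero on all other edges, sum to zero around each square. They define a function $g$ on $\Lambda$ with $g=J$ on $\Gamma$. It is constant on cubes, and $|g|\le3dM$. Extend it so that $g(y)-\delta y_1$ is periodic. Each unit jump of $g$ gives a site of $\mathcal E_3$ in $\hat\Gamma$, so
$$|\delta|M^D\le\sum_{y\in\Lambda}\sum_{i\le D}|\nabla_ig(y)|\le dN .\tag{A.3}$$

**Lemma A.7.** *For large $M$, $N\le d^3N_1$.*

*Proof.* In each cube and level, $\mathcal E_2$ occupies at most half of the sites. Its part over $\Gamma$ is a union of its components. By the edge isoperimetric inequality of the cube, this part has at least as many boundary edges as sites. The inner end of each boundary edge is in $\mathcal E_1$. Hence $N_2\le DN_1$.

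If $k$ is between the values of $J$ on two adjacent cubes, each of the $2^{D-1}$ edges joining them has an end in $\mathcal E_1\cup\mathcal E_2$ at level $k$. Hence $N_3\le4D(N_1+N_2)$. Maximal steep boxes are disjoint, so $N_4\le N_1+O(M^{D-1})$. The last term is $o(N)$ by (A.3). □

**Lemma A.8.** *With probability tending to one, the sum of $1+|\eta_x|$ over bad sites within distance $20$ of $\hat\Gamma$ is at most $d^{-30}N$.*

*Proof.* Let $R'=2R+2r$. Take a maximal subset of $\hat\Gamma$ with mutual distances greater than $R'$, and let $h$ be its size. This net is connected by steps of length at most $3R'$, and $h\ge d^{-C}N\ge M$ for large $M$. There are at most $M^{d+1}d^{Ch}$ possible nets of size $h$.

Fix a deterministic such net. Its $(R'+R)$-neighbourhood has at most $d^Ch$ sites. Consider two events on this neighbourhood.

- It contains at least $h/2$ bad sites with mutual distances greater than $2r$. By Lemma A.4, this has probability at most $d^{Ch-ph/2}$, where the fixed number $p$ can be taken as large as needed.
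- The sum of $(|\xi_x|-d)_+$ over it exceeds $dh$. This has probability at most $2^he^{-dh}$, since $E\exp\{(|\xi_0|-d)_+\}\le1+e^{-d}$.

By a union bound, with probability tending to one neither event occurs for any possible net.

Then fewer than $h/2$ net points have a bad site within distance $R$. Only $O(M)=o(h)$ are near the column $0$. So at least $h/3$ net points are $R$-clear, and Lemma A.6(b) gives $h\le3d^{-s}N$. The neighbourhood has at most $d^{2r+1}h$ bad sites, and $|\eta_x|\le|\xi_x|+d$. The required sum is therefore at most $(2d+1)d^{2r+1}h+dh\le d^{2r+3-s}N$. □

#### Removing the contour

Define
$$\psi(y)=J(y)-1\{\xi_{(y,J(y))}>0\}\quad\text{on }\Gamma,\qquad\psi=\phi\quad\text{off }\Gamma .$$
At a column at distance at least $2$ from all marked columns, optimality shows that $\phi$ is given by the first formula. So that formula also holds at the neighbours of $\Gamma$, and $I_\phi$ and $I_\psi$ differ only within distance $1$ of $\hat\Gamma$.

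Let $\operatorname{Fl}(\phi)$ be the sum of $\lambda_{xx'}\{I_\phi(x)-I_\phi(x')\}$ over edges $x\to x'$ with an end over $\Gamma$. Summation by parts gives
$$\mathcal H(\phi)-\mathcal H(\psi)=\operatorname{Fl}(\phi)-\operatorname{Fl}(\psi)+\sum_x\eta_x\{I_\phi(x)-I_\psi(x)\}.$$
Work on the event of Lemma A.8. The last sum is at most $2d^{-28}N$ in absolute value. By Lemmas A.7 and A.8, at least $d^{-3}N/2$ sites of $\hat\Gamma\cap\mathcal E_1$ are $20$-clear. All terms of $\operatorname{Fl}(\phi)$ are non-negative, and each edge in Lemma A.6(a) serves at most $d^{21}$ sites. Hence $\operatorname{Fl}(\phi)\ge d^{-25}N/2$, and
$$G_\delta\ge\mathcal H(\psi)-\operatorname{Fl}(\psi)+d^{-26}N .\tag{A.4}$$
Write $\lambda_i(y,k)$ for the weight of $(y,k)\to(y+e_i,k+1)$. Since $\lambda$ is supported on edges from positive to negative noise,
$$\operatorname{Fl}(\psi)=\sum_{y\in\Lambda}\sum_{i\le D}\sum_k\lambda_i(y,k)\big[1\{k<g(y)\}-1\{k<g(y+e_i)\}\big].\tag{A.5}$$
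Put $\bar\lambda=E\lambda_1(0,0)$.

**Lemma A.9.** *With probability tending to one,*
$$-\operatorname{Fl}(\psi)\ge\bar\lambda\delta M^D-2^{-d/4}N,\qquad\mathcal H(\psi)\ge EG-2^{-d/4}N .$$

*Proof. Step 1: counting shifts.* Let $\mathrm{TV}_Q(h)$ be the sum of $|\nabla h|$ over the edges in a box $Q$ of rank $t$. Joining pairs of columns one coordinate at a time gives
$$\sum_Q|h-\operatorname{med}_Qh|\le\rho_t\mathrm{TV}_Q(h).\tag{A.6}$$
Let $g_t$ equal the median of $g$ on each box of rank $t$. Then $g_D=g$, and $g_{t^*}$ is constant. By (A.3) and (A.6),
$$\|g_t-g_{t+1}\|_1\le3d\rho_tN.$$
So $g_t-g_{t+1}$ is a sum of $h\le3d\rho_t2^{-t}N$ signed indicators of boxes of rank $t$, with repetitions. The function $g$ is not constant on the parent of any such box. That parent therefore contains a cube of marked columns in $\Gamma$.

The marked columns of $\Gamma$ can be visited by a tour from $0$ of length at most $CN$. Choose one of them in each parent, and list the choices in the order of the tour. The successive differences have total $\ell^1$ length at most $CN$. Hence there are at most $4^h2^{Dh}\binom{CN+Dh}{Dh}$ choices of $g_t-g_{t+1}$ for given $h$. Summing over $h$ and multiplying over ranks, we find that for given $N$ the sequence $(g_{t'})_{t'\ge t}$ lies in a deterministic set of cardinality at most $e^{B_t}$, where
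$$B_t=d^3t\rho_t2^{-t}N+\log(7dM).$$

For deterministic $g$ satisfying (A.3), the sum (A.5) has mean $-\bar\lambda\delta M^D$. Its at most $dN$ non-zero terms are bounded by one and can be split into $d^{2r+3}$ families of independent variables. Apply Hoeffding's inequality to each family, and take a union bound over $g$ and the polynomially many values of $N$. With probability tending to one, the deviation from the mean is at most $d^{2r+3}\{dN(B_D+M)\}^{1/2}\le2^{-d/4}N$. This proves the first claim.

*Step 2: heights after the shift.* Put $\omega=\psi-g$ on $\Lambda$ and $\omega=0$ outside. It takes values in $\{-1,0\}$ on $\Gamma$ and its neighbours. On the other edges in $\Lambda$, $\nabla\omega=\nabla\phi$. So $\omega$ is a surface.

Every box $Q$ meeting $\Gamma$ satisfies $\mathrm{TV}_Q(\omega)\le3d|Q|$. If $Q$ is steep, this holds because $Q\subset\Gamma$. Otherwise it holds because $|\nabla\omega|$ on an edge is at most one plus the number of sites of $\mathcal E_1$ over its ends.

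Let $\Delta_t$ be the union of the boxes of rank $t+1$ on which $g_t\not\equiv g_{t+1}$. Then $|\Delta_t|\le6d\rho_tN$. Each of these boxes contains a cube on which $|\omega|\le1$. Along the boxes containing that cube, (A.6) shows that the median of $\omega$ changes by at most $Cd\rho_{t'}$ from rank $t'$ to rank $t'+1$. Summing over $t'\leq t$ and using (A.6) once more gives
$$\sum_{\Delta_t}|\omega|\le Cd^2\rho_t|\Delta_t|\le K_t:=d^4\rho_t^2N .$$

*Step 3: undoing the shift.* Let $\mathcal C_t$ be the class of surfaces $\omega'$ vanishing off $\Lambda$ such that $\sum_{\Delta_{t'}}|\omega'|\le K_{t'}$ for $t\le t'<t^*$. This class is determined by $N$ and $(g_{t'})_{t'\ge t}$. The classes increase with $t$, and $\omega\in\mathcal C_D$. Put $G(t,h)=\min_{\omega'\in\mathcal C_t}\mathcal H(\omega'+h)$.

Fix deterministic values of $N$ and $(g_{t'})_{t'\ge t}$. The difference $\mathcal H(g_t)-\mathcal H(g_{t+1})$ is centred normal with variance at most $K_t$. For $h=g_t$ and $h=g_{t+1}$, the quantities $G(t,h)-\mathcal H(h)$ are the same function of the i.i.d. fields $\xi_{(y,k+h(y))}$. These two fields agree off $\Delta_t\times\mathbb Z$. Conditionally on the noise off that set, the two quantities have the same mean. By the definition of $\mathcal C_t$, each is $K_t^{1/2}$-Lipschitz in the remaining noise. Consequently,
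$$P\{|G(t,g_t)-G(t,g_{t+1})|>3zK_t^{1/2}\}\le6e^{-z^2/2}.$$
Take $z^2=2(B_t+M)$ and apply a union bound. Since $G(t,g_{t+1})\ge G(t+1,g_{t+1})$, with probability tending to one,
$$\mathcal H(\psi)\ge G(D,g_D)\ge G(t^*,g_{t^*})-C\sum_{t=D}^{t^*-1}\{K_t(B_t+M)\}^{1/2}.$$
The last term is at most
$$Cd^4N\sum_{t\ge D}t^{1/2}\rho_t^{3/2}2^{-t/2}+O(M^{3/2}N^{1/2})\le2^{-d/3}N+o(N).$$
For each integer constant $|c|\le3dM$, the variable $G(t^*,c)$ has mean $EG$ and is $O(M^{d/2})$-Lipschitz. Hence $G(t^*,g_{t^*})=EG+o_P(M^D)$. By (A.3), the second claim follows. □

*Proof of Theorem 2.3.* By (A.3), (A.4) and Lemma A.9, with probability tending to one,
$$G_\delta\ge EG+\bar\lambda\delta M^D+d^{-27}N\ge EG+(\bar\lambda\delta+d^{-28}|\delta|)M^D .$$
Concentration of $G_\delta$ and Lemma A.5 now give
$$\Phi(\mathbf 1-\delta e_1)\le\Phi(\mathbf 1)-\bar\lambda\delta-d^{-28}|\delta| .$$
No lower bound imposed on $d$ depends on $\delta$. Adding the inequalities for $\delta$ and $-\delta$ completes the proof. □

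### A.3 Technical Details for Section 2.2

*Proof of Proposition 2.4.* Define $w_m$ by $E\theta_x=\nu\cdot x+\ell w_m(x/L)$, with multilinear interpolation. By Lemma A.2, $w_m$ is $C\kappa$-Lipschitz, $\langle w_m-q\rangle=0$, and the deviation bound in (a) holds.

Since $d\ge5$, we have $a=a(m)=o(\ell)$. Lemma 2.2 gives $\Phi-\Phi_a=o(1/\ell)$ locally uniformly. Choose an odd $\rho$ with $a\ell=o(\rho)$ and $\rho=o(\ell^2)$, so that $\epsilon=2a/\rho=o(1/\ell)$.

The periodic fit minimizes $\ell^{-2}E\langle\frac12(\theta-F)^2-m\xi\theta\rangle$. Bound its value from below by Jensen's inequality, Lemma A.2 and the first part of Lemma A.3. For an upper bound, let $w$ be Lipschitz and periodic, and put $h=\nu\cdot x+\ell w(x/L)$. Use the competitor $h^\rho+v$ from the second part of Lemma A.3, which is within $o(\ell)$ of $h$. Write $\nabla_L$ for difference quotients at mesh $1/L$. Since $\Phi$ is locally Lipschitz, we obtain
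$$\big\langle\tfrac12(w_m-q)^2-\ell\,\Phi(\nu+\ell^{-1}\nabla_Lw_m^\rho)\big\rangle\le\big\langle\tfrac12(w-q)^2-\ell\,\Phi(\nu+\ell^{-1}\nabla_Lw)\big\rangle+o(1),\tag{A.7}$$
uniformly for $\nu$ in the compact set.

Taking $w=q$ gives $\langle(w_m-q)^2\rangle\le C\kappa+o(1)$. Let $z=\|w_m-q\|_\infty$, which is at most $C\kappa T$. Then $|w_m-q|\ge z/2$ on a ball of radius $z/(C\kappa)$. Hence $z^{d+2}\le C\kappa^{d+1}T^d+o(1)$, which proves (a).

For (b), let $w_*$ be a subsequential uniform limit of $w_m$. Then $\nabla_Lw_m^\rho$ converges weakly to $\nabla w_*$. Add $\ell\Phi(\nu)$ to both sides of (A.7). On the left, use $\ell\{\Phi(\nu)-\Phi(\nu+p/\ell)\}\ge\gamma(p)$ and the weak lower semicontinuity of convex integrals. On the right, take $w$ smooth and pass to the limit. By mollification, $w_*$ minimizes (2.3) among all Lipschitz periodic functions. Strict convexity gives uniqueness, and hence convergence of the whole sequence. □

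*Proof of Proposition 2.5.* Put $w=w[q]$, $w'=w[q']$ and $v=(w-w')_+$. Then $v$ is $CT$-Lipschitz. Also $v\le CT^2$, since $w-q$ and $w'-q'$ have mean zero. Let $\zeta$ be a cutoff equal to one on $[-T/3,T/3]^d$, supported in $[-T/2,T/2]^d$, with $|\nabla\zeta|\le C/T$. Let $p=4d$ and $\varphi=\zeta^pv^{p-1}$.

Use $w-t\varphi$ and $w'+t\varphi$ as competitors. We have $\nabla\varphi=c\nabla(w-w')+v^{p-1}\nabla\zeta^p$ for a bounded function $c\ge0$. For small $t$, the first term moves the two gradients towards each other. By convexity, it does not increase $\gamma(\nabla w)+\gamma(\nabla w')$. Adding the two minimality inequalities and letting $t\downarrow0$ therefore gives
$$\int(\zeta v)^p\le\frac CT\int(\zeta v)^{p-1}.$$
By Hölder's inequality, the $L^p$ norm of $\zeta v$ under the uniform distribution on the cell is at most $C/T$.

If $v=z$ at a point of $[-T/4,T/4]^d$, then $\zeta v\ge z/2$ on a ball of radius $z/(CT)$. Hence $z(z/T^2)^{1/4}\le C/T$, that is, $z\le CT^{-2/5}$. Interchanging $w$ and $w'$ completes the proof. □
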